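\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\fem}{\mathcal C}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Instance Optimal Sparse CNNs for Parametric PDEs}
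\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse multilevel convolutional neural network (CNN) is constructed for the parametric diffusion equation with bounded measurable coefficients in any dimension. Sch\"utte and Eigel showed that $K$ steps of an adaptive finite element method with threshold marking on $L$ levels can be matched up to an error $\eps$ by a CNN. Their parameter bound has order $KL^2\log\eps^{-1}$, and the sparsity of their network is not quantified.

The network presented here has $\mathcal O(L\log\eps^{-1})$ parameters and returns $\mathcal O(N)$ coefficients. For every input it is, up to $\eps$, as accurate in the energy norm as the best adaptive space with $N$ hat functions. If a factor $1+\theta$ in the error is allowed, every layer after one initial pass over the input has only $\mathcal O(N/\theta)$ active pixels. A variant selects $N$ for each input and attains every possible algebraic rate, at linear cost after that pass. The estimates contain no data oscillation.
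\end{abstract}

\section{Introduction}
Surrogates for parametric partial differential equations are a central topic of scientific machine learning. In uncertainty quantification the same equation is solved for many coefficient fields, and the regions that need a fine mesh change from sample to sample. A good surrogate should therefore have few parameters and should spend its operations where the given sample needs them.

Expressivity bounds for such surrogates have been derived from polynomial expansions \cite{SZ} and from reduced bases \cite{KPRS}. Hei\ss, G\"uhring and Eigel \cite{HGE} emulate multigrid cycles by CNNs, which leads to $\mathcal O(L\log\eps^{-1})$ parameters on $L$ uniform grids with all pixels active. More recent architectures imitate V-cycles \cite{ZB} or adapt the connectivity of the weights to a fixed mesh \cite{KKS}. Bohn and Feischl \cite{BF} realize rate optimal estimation and marking by recurrent networks, with the solver outside the network. The closest work is that of Sch\"utte and Eigel \cite{SE}, who place a complete adaptive finite element method (AFEM) inside a CNN by means of masks.

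Classical adaptive methods converge at optimal rates \cite{CDD,BDD,DS}, and a modified maximum strategy is instance optimal for the sum of error and data oscillation \cite{DKS}. Rough coefficients are usually treated by approximating the data separately \cite{BDN}. Multilevel residuals are combined with tree approximation in \cite{BEV}.

\subsection{Sparse neural network approach}
On $D=(0,1)^d$ and for $\by$ in an arbitrary parameter set $\Gamma$, we study
\[
-\nabla\cdot(\kappa(\cdot,\by)\nabla u(\cdot,\by))=f\ \text{ in }D,\qquad u(\cdot,\by)=0\ \text{ on }\partial D .
\]
Write $\norm\cdot_a$ for the energy norm, $\bx$ for the image that holds the discretized data, and $\fem$ for the map from coefficients to functions. The main theorem of \cite{SE} concerns $d\le2$ and the result $u_{\mathrm{AFEM}}$ of $K$ steps with threshold marking on $L$ levels. It provides a CNN $\Psi$ with $M(\Psi)$ parameters such that\footnote{The estimate is written in the $H^1$ norm in \cite{SE}. Its proof uses that the Galerkin error decreases when the space grows. This is a property of the energy norm, so we read the estimate in that norm.}
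\begin{equation}\label{eq:SE}
\norm{u-\fem(\Psi(\bx))}_a\le\norm{u-u_{\mathrm{AFEM}}}_a+\eps,\qquad
M(\Psi)\lesssim\frac{LK\log\eps^{-1}}{\log(1+1/(cL))}.
\end{equation}
The last fraction is at least $cKL^2\log\eps^{-1}$. The masks of $\Psi$ are shown to contain those of the AFEM, but their size is not bounded from above. Such a bound is what distinguishes an adaptive network from a uniform one, because a solver on the full finest grid satisfies the same error estimate. We prove the following.

\begin{theorem}[Sparse CNNs match every adaptive finite element solver]\label{thm:intro}
Let $d\ge1$, let $\kappa$ be measurable with $0<\mathfrak c\le\kappa\le\mathfrak C$, and let $\norm f_{H^{-1}}\le1$. For all $L,N\in\mathbb N$, $\eps\in(0,\frac12]$ and $\theta\in[0,1]$ there is a CNN $\Psi$ with $\mathcal O(L\log\eps^{-1})$ parameters such that, for every $\by\in\Gamma$,
\[
\norm{u-\fem(\Psi(\bx))}_a\le(1+\theta)\norm{u-u_{\mathrm{AFEM}}}_a+\eps .
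\]
Here $u_{\mathrm{AFEM}}$ is the result of any AFEM that refines as in \cite{SE} and uses at most $N$ hat functions of level at most $L$, whatever its estimator, marking strategy and number of steps. The output of $\Psi$ has $\mathcal O(N)$ active pixels. If $\theta>0$, every layer after one fine-to-coarse pass over the input has $\mathcal O(N/\theta)$ active pixels. All constants depend only on $d,\mathfrak c,\mathfrak C$.
\end{theorem}

The choice $\theta=0$ gives the error estimate in \eqref{eq:SE}, with a parameter bound that is smaller by a factor of order $KL$ and with an output of optimal size up to a constant. The network does not follow the steps of a given AFEM. It repeats the loop
\[
\text{Estimate}\ \to\ \text{Mark}\ \to\ \text{Update}\ \to\ \text{Prune}
\]
with geometrically decreasing thresholds. A single pass through the loop can refine by arbitrarily many levels, and no linear system is solved in it.

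\subsection{Main contributions}
Theorem~\ref{thm:budget} contains Theorem~\ref{thm:intro} and also bounds the total number of active pixels. Theorem~\ref{thm:tol} gives a network that adjusts its sparsity to each input. To our knowledge these are the first optimality bounds for the active sets of a CNN that solves a PDE. They rest on three observations. First, the entire residual below an unrefined pixel is measured by a quadratic form of bounded size, which can be prepared once. Second, the loop either converges linearly to a given sparse competitor or produces a better iterate, and exceeding the pixel budget yields such an iterate. Third, the analysis holds for every resolution of ties, so that the sparsity survives inexact multiplication.

Several tools are borrowed. The basis is that of Vassilevski and Wang \cite{VW}. The marking is a threshold form of Binev's tree algorithm \cite{Binev}, which builds on \cite{BD}, and the pruning is that of regression trees \cite{CART}. Residual iterations with coarsening go back to \cite{CDD}. Hard thresholding with relaxed sparsity is analyzed in \cite{JTK,LB}, and the one-step inequality \eqref{eq:onestep} follows the argument of Liu and Barber \cite{LB}. Storing residual norms as Gram matrices is standard for reduced bases \cite{RHP}; here it is done locally and recursively. The emulation of stencils and grid transfers follows \cite{HGE,SE}.

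\subsection{Structure of the paper}
Section~\ref{sec:fem} introduces the discretization and the parts of the loop. Section~\ref{sec:solver} states the convergence result, and Section~\ref{sec:cnn} specifies the networks. The expressivity theorems follow in Section~\ref{sec:expr} and open questions in Section~\ref{sec:outlook}. Longer proofs are collected in the appendices.

\section{Finite element setting and notation}\label{sec:fem}
\subsection{Problem setting}
The data are \emph{admissible} if $\kappa$ is measurable, $\mathfrak c\le\kappa\le\mathfrak C$, and $|f(v)|\le\norm{\nabla v}_{L^2}$ for all $v\in H^1_0(D)$. All results are uniform over admissible data, so $\by$ is suppressed. The solution satisfies
\[
a(u,v):=\int_D\kappa\,\nabla u\cdot\nabla v\,\mathrm dx=f(v)\quad\text{for all }v\in H_0^1(D),\qquad \norm u_a^2:=a(u,u)\le1/\mathfrak c .
\]
Unless stated otherwise, constants, including those in $\lesssim$, $\simeq$ and $\mathcal O$, depend only on $d,\mathfrak c,\mathfrak C$.

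The mesh of level $\ell$ is the Kuhn triangulation, cut out by the hyperplanes $x_i\in2^{-\ell}\mathbb Z$ and $x_i-x_j\in2^{-\ell}\mathbb Z$, $i\neq j$. These meshes are nested and have $d!$ simplices per cube. Let $U^\ell\subset H^1_0(D)$ be the space of continuous piecewise affine functions on level $\ell$, extended by zero outside $D$. In particular $U^0=\{0\}$. The Galerkin solution $u_L\in U^L$ satisfies
\begin{equation}\label{eq:pyth}
\norm{u-v}_a^2=\norm{u-u_L}_a^2+\norm{u_L-v}_a^2\qquad(v\in U^L).
\end{equation}
We use the classical multilevel norm equivalence \cite{DK,Oswald}: with constants depending only on $d$,
\begin{equation}\label{eq:bpx}
\norm{\nabla v}_{L^2}^2\simeq\min\Big\{\sum_{\ell=1}^L4^\ell\norm{v_\ell}_{L^2}^2:\ v=\sum_{\ell=1}^Lv_\ell,\ v_\ell\in U^\ell\Big\}\qquad(v\in U^L).
\end{equation}

\subsection{Trees and adaptive spaces}
The \emph{pixels} of level $\ell$ form the set $\I^\ell=\{\ell\}\times\{0,\dots,2^\ell-1\}^d$, and $\I=\bigcup_{\ell=0}^L\I^\ell$. For $\lambda=(\ell,i)$ with $i\in\mathbb Z^d$, put $x_\lambda=2^{-\ell}i$ and $\lambda+n=(\ell,i+n)$. If $x_\lambda\in D$, we call $\lambda$ \emph{interior} and let $\psi_\lambda\in U^\ell$ be the hat function at $x_\lambda$ with height $2^{\ell(d/2-1)}$. Otherwise $\psi_\lambda=0$.

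For $\ell<L$, the children of $\lambda\in\I^\ell$ are $\lambda_j=(\ell+1,2i+j)$, $j\in\{0,1\}^d$. The pixel of level $0$ is the root. The set $\D(\lambda)$ consists of $\lambda$ and its descendants. A \emph{tree} is a possibly empty subset of $\I$ that contains all ancestors of its elements. Unions and intersections of trees are trees. If $T$ is a tree, then so is
\[
T^{+R}=\{\lambda+n\in\I:\ \lambda\in T,\ |n|_\infty\le R\},\qquad\text{and}\quad\#T^{+R}\le(2R+1)^d\,\#T,
\]
because passing to parents does not increase the distance of indices. For $\bb\in\mathbb R^\I$ and $X\subset\I$, we write $|\bb|$ for the Euclidean norm, $\bb\one_X$ for $\bb$ set to zero outside $X$, and $|\bb|_X=|\bb\one_X|$.

\begin{definition}[Best adaptive approximation]
Let $\Sigma_N$ be the union of the spaces $\operatorname{span}\{\psi_\lambda:\lambda\in S\}$ over all trees $S$ with $\#S\le N$. Set
\[
\alpha_N=\min_{z\in\Sigma_N}\norm{u_L-z}_a,\qquad N(\delta)=\min\{N\ge1:\alpha_N\le\delta\}.
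\]
\end{definition}

The AFEM of \cite{SE} starts with all hat functions of a uniform mesh, which we take to be that of a level $\ell_0\ge1$. It marks simplices of a level $\ell$ that meet the support of a hat function of that level already in use. It then adds the hat functions of level $\ell+1$ whose supports meet a marked simplex.

\begin{lemma}[AFEM spaces]\label{lem:afem}
The span of any $N$ hat functions generated in this way is contained in $\Sigma_{13^dN}$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the generated index set, with $\#\Lambda=N$. Each node of $\Lambda$ on a level $\ell+1>\ell_0$ lies within $3\cdot2^{-\ell}$, in the maximum norm, of a node of $\Lambda$ on level $\ell$. Let $\mu\in\Lambda$ have an ancestor $\nu$ on a level $k>\ell_0$. Summing the distances gives $\mu'\in\Lambda\cap\I^k$ with $|x_\mu-x_{\mu'}|_\infty<6\cdot2^{-k}$. Since $|x_\mu-x_\nu|_\infty<2^{-k}$, the indices of $\nu$ and $\mu'$ have distance at most $6$. The smallest tree containing $\Lambda$ thus has at most $13^d\#(\Lambda\cap\I^k)$ pixels on level $k$. The levels up to $\ell_0$ contain at most $2^{d\ell_0+1}\le13^d\#(\Lambda\cap\I^{\ell_0})$ pixels together.
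\end{proof}

\subsection{A stable local basis}
Let $\J$ be the set of interior pixels $(\ell,i)$ for which $i$ has an odd entry. A \emph{coefficient vector} is a vector in $\mathbb R^\I$ that vanishes outside $\J$. The following version of the construction in \cite{VW} is proved in Appendix~\ref{app:basis}.

\begin{lemma}[Stabilized hierarchical basis]\label{lem:basis}
There are constants $R\in\mathbb N$, $\gamma\in(0,1]$ and a basis $(\xi_\lambda)_{\lambda\in\J}$ of $U^L$, independent of the data, with the following properties. Put $\xi_\lambda=0$ for $\lambda\notin\J$ and $F\bc=\sum_\lambda c_\lambda\xi_\lambda$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\gamma|\bc|^2\le\norm{F\bc}_a^2\le|\bc|^2$ for all coefficient vectors $\bc$.
\item For $\lambda=(\ell,i)$, the function $\xi_\lambda=\sum_{|n|_\infty\le R}\Xi_{\lambda,n}\psi_{\lambda+n}$ is supported in $\omega_\lambda:=x_\lambda+2^{-\ell}[-R,R]^d$. The stencil $\Xi_\lambda$ depends only on $i$ modulo $2$ and on which positions within a fixed distance of $\lambda$ belong to $\I^\ell$.
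\item If $S$ is a tree, the coefficient vector of every $z\in\operatorname{span}\{\psi_\lambda:\lambda\in S\}$ is supported in $S^{+R}$.
\end{enumerate}
\end{lemma}

\subsection{Error estimation}
For a coefficient vector $\bc$, define the squared error, the residual $\br=\br(\bc)$ and its tails by
\[
E(\bc)=\norm{u_L-F\bc}_a^2,\qquad r_\lambda=f(\xi_\lambda)-a(F\bc,\xi_\lambda),\qquad t_\lambda=|\br|_{\D(\lambda)}^2 .
\]
The Gram matrix of the basis has its spectrum in $[\gamma,1]$. Hence, for all coefficient vectors $\bc,\bc'$,
\begin{gather}
\gamma E(\bc)\le|\br|^2\le E(\bc),\label{eq:est}\\
\gamma|\bc'-\bc|^2\le E(\bc')-E(\bc)+2\,\br\cdot(\bc'-\bc)\le|\bc'-\bc|^2.\label{eq:convex}
\end{gather}
For rough data the vector $\br$ is dense even if $\bc$ is sparse. Its tails can nevertheless be evaluated exactly without visiting fine pixels. For $\lambda\in\I^\ell$ and $v\in U^\ell$, define
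\[
\bp_\lambda(v)=\Big(1,\big(2^{\ell(1-d/2)}v(x_{\lambda+n})\big)_{|n|_\infty\le R}\Big),\qquad
\bg_\lambda=\Big(f(\xi_\lambda),\big(-a(\psi_{\lambda+n},\xi_\lambda)\big)_{|n|_\infty\le R}\Big),
\]
and define $\hat\bg_\lambda$ like $\bg_\lambda$ with $\psi_\lambda$ in place of $\xi_\lambda$. Expanding $v$ on $\omega_\lambda$ in hat functions gives
\begin{equation}\label{eq:local}
f(\xi_\lambda)-a(v,\xi_\lambda)=\bg_\lambda\cdot\bp_\lambda(v),\qquad f(\psi_\lambda)-a(v,\psi_\lambda)=\hat\bg_\lambda\cdot\bp_\lambda(v).
\end{equation}
Since $R\ge1$, we have $\omega_{\lambda_j}\subset\omega_\lambda$. Linear interpolation therefore gives fixed matrices $P_j$ with $\bp_{\lambda_j}(v)=P_j\bp_\lambda(v)$ for $v\in U^\ell$. The \emph{tail matrices} are defined from fine to coarse by
\begin{equation}\label{eq:H}
H_\lambda=\bg_\lambda\bg_\lambda^\intercal+\sum_{j\in\{0,1\}^d}P_j^\intercal H_{\lambda_j}P_j ,
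\end{equation}
where the sum is omitted on level $L$. They have bounded size and depend only on the data.

\begin{lemma}[Exact tails]\label{lem:tails}
Let $\bc$ be supported in a tree $T$, and let $v^\ell$ be the sum of the terms $c_\mu\xi_\mu$ of level at most $\ell$. Let $\lambda\in\I^\ell$ with $\lambda\notin T^{+2R}$ or $\ell=L$. Then $F\bc=v^\ell$ on $\omega_\lambda$, and with $\bp=\bp_\lambda(v^\ell)$,
\[
r_\lambda=\bg_\lambda\cdot\bp,\qquad t_\lambda=\bp^\intercal H_\lambda\bp .
\]
\end{lemma}
\begin{proof}
Suppose that $\mu\in T$ has a level above $\ell$. Its ancestor $\nu\in\I^\ell$ lies in $T$, so its index has distance more than $2R$ from that of $\lambda$. Thus $\omega_\mu\subset\omega_\nu$ is disjoint from $\omega_\lambda$, which proves the first claim. Consequently $r_\mu=f(\xi_\mu)-a(v^\ell,\xi_\mu)$ for all $\mu\in\D(\lambda)$. By \eqref{eq:local}, \eqref{eq:H} and induction from level $L$ to coarser levels, every $v\in U^\ell$ satisfies
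\[
\sum_{\mu\in\D(\lambda)}\big(f(\xi_\mu)-a(v,\xi_\mu)\big)^2=\bp_\lambda(v)^\intercal H_\lambda\bp_\lambda(v).
\]
Take $v=v^\ell$ here and in \eqref{eq:local}.
\end{proof}

\subsection{Marking}
In all algorithms below, \emph{a comparison of two equal numbers may be decided either way}. The results hold for all such decisions.

\begin{definition}[Tree marking, cf.\ \cite{Binev}]
Let $\tau>0$. Visit the root with the value $s_{\rm root}=1/\tau$. A visited pixel $\lambda$ is marked if $s_\lambda t_\lambda>1$. In this case its children $\mu$ are visited with $s_\mu=s_\lambda-1/t_\lambda\ge0$. The marked pixels form the tree $\mathrm{MARK}(\br,\tau)$.
\end{definition}

\begin{lemma}\label{lem:mark}
The tree $\M=\mathrm{MARK}(\br,\tau)$ satisfies $\#\M\le|\br|^2/\tau$, and $|\br|^2_{S\setminus\M}\le\tau\#S$ for every tree $S$.
\end{lemma}
\begin{proof}
Put $m_\lambda=\#(\M\cap\D(\lambda))$, $k_\lambda=\#(S\cap\D(\lambda))$ and $b_\lambda=|\br|^2_{\D(\lambda)\cap(S\setminus\M)}\le t_\lambda$. We show by induction from fine to coarse that every visited pixel satisfies $m_\lambda\le s_\lambda t_\lambda$ and $s_\lambda b_\lambda\le k_\lambda$. At the root these are the claims.

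If $\lambda$ is unmarked, then $m_\lambda=0$. If it is marked, summation over its children $\mu$ gives
\[
m_\lambda\le1+(s_\lambda-1/t_\lambda)\sum_\mu t_\mu\le s_\lambda t_\lambda.
\]
If $\lambda\notin S$, then $b_\lambda=0$. If $\lambda\in S$ is unmarked, then $s_\lambda b_\lambda\le s_\lambda t_\lambda\le1\le k_\lambda$. If $\lambda\in S$ is marked, then $b_\lambda=\sum_\mu b_\mu$ and
\[
s_\lambda b_\lambda=b_\lambda/t_\lambda+\sum_\mu s_\mu b_\mu\le1+\sum_\mu k_\mu=k_\lambda.\qedhere
\]
\end{proof}

\subsection{Pruning}
\begin{definition}[Tree pruning, cf.\ \cite{CART}]
Let $\bw$ be supported in a tree $W$. For $\lambda\in W$, put $\pi_\lambda=w_\lambda^2-\tau+\sum_\mu\max\{\pi_\mu,0\}$, where $\mu$ runs over the children of $\lambda$ in $W$. Call $\lambda$ good if $\pi_\lambda>0$. The tree $\mathrm{PRUNE}(\bw,W,\tau)$ consists of the good pixels all of whose ancestors are good.
\end{definition}

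\begin{lemma}\label{lem:prune}
Let $T'=\mathrm{PRUNE}(\bw,W,\tau)$ and let $S$ be a tree. Then
\begin{enumerate}[label=(\roman*),nosep]
\item $|\bw|^2_{S\setminus T'}\le\tau\#S$;
\item $|\bw|^2_{T'\setminus S}\ge\tau\#(T'\setminus S)$;
\item if $1\le m\le\#T'$, the first $m$ pixels of $T'$ in depth-first preorder form a tree $Y$ with $|\bw|^2_{Y\setminus S}\ge\tau(m-\#S-L-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G(X)=|\bw|_X^2-\tau\#X$. By induction from the leaves, $\pi_\lambda$ is the maximum of $G$ over the subtrees of $W$ with top element $\lambda$. It is attained by starting with $\lambda$ and repeatedly adding all good children. Hence $T'$ maximizes $G$ among all trees in $W$. Comparison with $T'\cup(S\cap W)$ gives (i), and comparison with $T'\cap S$ gives (ii).

For (iii), let $Z$ be the path from the root to the last pixel of $Y$, so that $\#Z\le L+1$. If a pixel lies in $Y\setminus Z$, then so do all its descendants in $T'$. Therefore $S'=S\cup(T'\setminus(Y\setminus Z))$ is a tree, and $T'\setminus S'=Y\setminus(S\cup Z)$. Apply (ii) to $S'$.
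\end{proof}

\section{Solving on trees}\label{sec:solver}
Fix $q=1-\gamma/4$ and $C_0=32/\gamma^2$.

\begin{algo}[Tree thresholding iteration]\label{alg}
Given $\tau_0>0$, start with $\bc_0=0$ and $T_0=\emptyset$. Step $k=0,1,\dots$ uses the threshold $\tau_k=q^k\tau_0$ and has four parts.
\begin{enumerate}[nosep]
\item \textbf{Estimate.} Compute $|\br_k|^2$ for $\br_k=\br(\bc_k)$.
\item \textbf{Mark.} Set $W_k=T_k\cup\mathrm{MARK}(\br_k,\tau_k)$.
\item \textbf{Update.} Set $\bw_k=\bc_k+\br_k\one_{W_k}$.
\item \textbf{Prune.} Set $T_{k+1}=\mathrm{PRUNE}(\bw_k,W_k,\tau_k)$ and $\bc_{k+1}=\bw_k\one_{T_{k+1}}$.
\end{enumerate}
\end{algo}

For a tree $S$, let $E_S$ be the minimum of $E$ over the coefficient vectors supported in $S$. By Lemma~\ref{lem:basis}(iii), for every $N$ there is a tree $S_N$ with
\begin{equation}\label{eq:competitor}
\#S_N\le(2R+1)^dN,\qquad E_{S_N}\le\alpha_N^2 .
\end{equation}

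\begin{theorem}[Comparison with an arbitrary tree]\label{thm:conv}
Let $S$ be a tree and $n\ge\max\{\#S,1/(\mathfrak c\tau_0)\}$. Let $k\ge0$ and $\delta\ge0$ satisfy $E(\bc_j)\ge E_S-\delta$ for $1\le j\le k$. Then
\begin{equation}\label{eq:conv}
E(\bc_k)\le E_S+C_0\tau_kn+\frac{4\delta}\gamma,\qquad\#T_k\le(C_0+1)n+\frac{4\delta}{\gamma\tau_k}.
\end{equation}
In particular, for all $k\ge0$,
\begin{equation}\label{eq:always}
E(\bc_k)\le\frac5\gamma E_S+C_0\tau_kn,\qquad\#W_k\le(2C_0+1)n+\frac{9E_S}{\gamma\tau_k}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:conv}. The case $\delta=0$ leads to the constant one in Theorem~\ref{thm:intro}. It says that until an iterate beats the competitor, the trees have size $\mathcal O(n)$ and the excess error decays geometrically.

\section{Sparse CNNs for finite element discretizations}\label{sec:cnn}
\subsection{Data representation}
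A \emph{sparse image} on level $\ell$ consists of an \emph{active set} in $\I^\ell$ and a vector of channel values at each active pixel. It is read as zero at all other positions of $\mathbb Z^d$.

The input $\bx$ is a fully active image on level $L$. At $\lambda$ it holds $f(\psi_\lambda)$ and the means of $\kappa$ over the $d!$ simplices of the cube $x_\lambda+2^{-L}[0,1]^d$. These numbers determine $a$ and $f$ on $U^L$ exactly. If $\kappa$ is piecewise affine and given by nodal values, as in \cite{SE}, one convolution produces the means. The inputs of all admissible data form a compact set $\mathcal X$. Indeed, by the Hahn--Banach theorem it is the product of a box and the unit ball of the dual of $U^L$.

The output consists of one scalar image per level, that is, of a vector $\bb\in\mathbb R^\I$. We put $\fem(\bb)=\sum_\lambda b_\lambda\psi_\lambda$.

\subsection{Sparse layers}
\begin{definition}[Sparse CNN]
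A CNN is a finite sequence of layers. Each layer creates an image from earlier ones in one of four ways.
\begin{enumerate}[nosep]
\item A \emph{convolution} with bias is plain, $2$-strided or transposed $2$-strided. It is evaluated only on its active set. This is either the set of pixels whose receptive field contains an active pixel, or the active set of an earlier image, called its \emph{mask}.
\item An \emph{activation} applies a function $\sigma$ to all channels at the active pixels.
\item A \emph{skip connection} adds images of one level on the union of their active sets.
\item A \emph{culling} layer deactivates the pixels whose first channel is not positive.
\end{enumerate}
The size $M(\Psi)$ counts all layers, kernel entries, bias entries and summands of skip connections. No weight sharing between layers is assumed.
\end{definition}

Masked convolutions include the submanifold convolutions of \cite{GM}. Culling is the multiplication with a Heaviside mask used in \cite{SE}. All kernel widths and channel numbers below are bounded by constants, so the number of active pixels measures the arithmetic cost.

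\section{Expressivity results}\label{sec:expr}
The following condition is implied by the one in \cite{HGE,SE}. It holds, for example, for softplus and for the logistic function.

\begin{assumption}[Activation function]\label{ass}
The function $\sigma:\mathbb R\to\mathbb R$ is twice continuously differentiable near a point $x_0$ with $\sigma''(x_0)\ne0$.
\end{assumption}

\subsection{CNN realization of the solver}
An \emph{ideal} CNN is one with the activation $x\mapsto x^2$. A \emph{run} of it is an evaluation in which each culling layer may keep or drop any pixel whose first channel is exactly zero.

\begin{lemma}[Encoder and one step]\label{lem:step}
An ideal CNN of size $\mathcal O(L)$ with $\mathcal O(2^{dL})$ active pixels in total, called the \emph{encoder}, computes $\Xi_\lambda,\bg_\lambda,\hat\bg_\lambda,H_\lambda$ for all $\lambda\in\I$ in one fine-to-coarse pass. Given its images, step $k$ of Algorithm~\ref{alg} is carried out by every run of an ideal CNN of size $\mathcal O(L)$ with $\mathcal O(1+\#W_k)$ active pixels in total. The part Estimate uses $\mathcal O(1+\#T_k)$ active pixels and also yields $E(\bc_k)-E(0)$.
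\end{lemma}

Culling is discontinuous, so a small error in a product can change an active set. The next lemma shows that the changed sets are exact for a nearby input.

\begin{lemma}[Transfer to general activations]\label{lem:transfer}
Let $\Phi$ be an ideal CNN and $\eta>0$. Under Assumption~\ref{ass}, one can replace each activation layer by three layers on the same active set and obtain a CNN $\Psi$ with activation $\sigma$ and the following property. For every $\bx\in\mathcal X$ there are $\bx'\in\mathcal X$ with $|\bx-\bx'|\le\eta$ and a run of $\Phi$ on $\bx'$ that has the same active sets as $\Psi$ on $\bx$ and an output within distance $\eta$ of $\Psi(\bx)$.
\end{lemma}

Both lemmas and the next two theorems are proved in Appendix~\ref{app:cnn}.

\subsection{Approximation with a prescribed budget}
\begin{theorem}[Instance optimality]\label{thm:budget}
Let Assumption~\ref{ass} hold, and let $L,N\in\mathbb N$, $\eps\in(0,\frac12]$ and $\theta\in[0,1]$. There is a CNN $\Psi$ with $M(\Psi)\lesssim L\log\eps^{-1}$ such that the following holds for all admissible data.
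\begin{enumerate}[label=(\roman*)]
\item The output has $\mathcal O(N)$ active pixels, and
\[
\norm{u-\fem(\Psi(\bx))}_a^2\le(1+\theta)\min_{z\in\Sigma_N}\norm{u-z}_a^2+\eps^2 .
\]
\item If $\theta>0$, each layer after the encoder has $\mathcal O(N/\theta)$ active pixels. Together these layers have $\mathcal O(N\log\eps^{-1}+N/\theta)$ active pixels.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows from Lemma~\ref{lem:afem} by using the budget $13^dN$ and taking square roots.

\subsection{Approximation with a prescribed tolerance}
\begin{theorem}[Input-dependent sparsity]\label{thm:tol}
Let Assumption~\ref{ass} hold, let $L,N_*\in\mathbb N$ and $\eps\in(0,\frac12]$, and put $c=\gamma/13$. There is a CNN $\Psi$ with $M(\Psi)\lesssim L\log(N_*/\eps)$ such that the following holds for all admissible data with $N(c\eps)\le N_*$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\norm{u_L-\fem(\Psi(\bx))}_a\le\eps$.
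\item The output and each layer after the encoder have $\mathcal O(N(c\eps))$ active pixels.
\item Suppose that $\alpha_N\le bN^{-s}$ for all $N$, with $b\ge1$ and $s>0$. Then the layers after the encoder have at most $C_s(b/\eps)^{1/s}$ active pixels together, where $C_s$ depends only on $s,d,\mathfrak c,\mathfrak C$.
\end{enumerate}
The network does not depend on $b$ or $s$. The choice $N_*=2^{dL+1}$ covers all admissible data.
\end{theorem}

\begin{remark}[Two unavoidable costs]
Let $\kappa\equiv1$ and $\eps<\frac12$, and let $u$ be a hat function with $\norm u_a=1$. If $u$ has level $1$, then $u\in\Sigma_2$. An output with $\mathcal O(1)$ pixels within distance $\eps$ of $u$ must use a level of order one, since otherwise its support is too small. Reaching that level takes $L-\mathcal O(1)$ layers, so the linear dependence on $L$ in Theorem~\ref{thm:budget} is optimal. If $u$ has level $L$, then $u\in\Sigma_{L+1}$ and the load has at most $3^d$ nonzero entries. For $N>L$, all these loads must be distinguished from $f=0$. A fixed fraction of the input therefore has to be read.
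\end{remark}

\begin{remark}[Affine coefficients]
Let $f$ be fixed and $\kappa=\kappa_0+\sum_{i=1}^py_i\kappa_i$, as in the cookie problem of \cite{SE}. By \eqref{eq:H}, the images of the ideal encoder are polynomials of degree at most two in $\by$. Their coefficients can be tabulated offline. Algorithm~\ref{alg} then needs no dense pass online, and it costs $\mathcal O(p^2)$ operations per active pixel, independently of $L$.
\end{remark}

\section{Outlook}\label{sec:outlook}
We have shown that a CNN of the size needed in \cite{HGE} for uniform grids can select a near-optimal adaptive space for every input. The theorems concern expressivity in exact arithmetic. As in \cite{HGE,SE}, the magnitude of the weights is not controlled, and we make no claim about training.

Two questions remain open here. We do not know whether the product $L\log\eps^{-1}$ is optimal for sparse networks with bounded kernels. For $\theta=0$ we bound the size of the output but not that of the hidden layers, and we do not know whether both can be $\mathcal O(N)$.

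\appendix
\section{Construction of the basis}\label{app:basis}
\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Norms and inner products without subscript are those of $L^2(D)$. On each simplex, the mass matrix lies between $1/(d+2)$ times its lumped version and the lumped version itself. For $\bb$ supported on the interior pixels of level $\ell$, this gives
\begin{equation}\label{eq:mass}
\frac{4^{-\ell}}{d+2}|\bb|^2\le\Big\lVert\sum_\lambda b_\lambda\psi_\lambda\Big\rVert^2\le4^{-\ell}|\bb|^2 .
\end{equation}
Hence the self-adjoint operator $J_\ell v=4^\ell\sum_{\lambda\in\I^\ell}(v,\psi_\lambda)\psi_\lambda$ has its spectrum on $U^\ell$ in $[\frac1{d+2},1]$ and vanishes on the orthogonal complement. Let $Q_\ell$ be the orthogonal projection onto $U^\ell$. Then $\tilde Q_\ell=\id-(\id-J_\ell)^\nu$ maps into $U^\ell$, and $\norm{\tilde Q_\ell-Q_\ell}\le(\frac{d+1}{d+2})^\nu$.

The nodal interpolation $I_\ell:U^{\ell+1}\to U^\ell$ is uniformly bounded by \eqref{eq:mass}. The operator
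\[
\Pi_\ell=I_\ell+\tilde Q_\ell(\id-I_\ell):U^{\ell+1}\to U^\ell
\]
is the identity on $U^\ell$, and $\Pi_\ell-Q_\ell=(\tilde Q_\ell-Q_\ell)(\id-I_\ell)$. Fix $\nu=\nu(d)$ so large that $\norm{\Pi_\ell}\le3/2$ for all $\ell$. The operator $\Pi_\ell$ enlarges supports by $\mathcal O(2^{-\ell})$. It is composed of level-independent stencils and of restrictions to interior nodes. Therefore
\[
\xi_\lambda=\psi_\lambda-\Pi_{\ell-1}\psi_\lambda\qquad(\lambda\in\J\cap\I^\ell)
\]
satisfies (ii) for every sufficiently large $R$.

\emph{Expansion.} Given $v\in U^L$, put $z_L=v$ and $z_{\ell-1}=\Pi_{\ell-1}z_\ell$, so that $z_0=0$. The function $(\id-I_{\ell-1})z_\ell$ vanishes at the nodes of level $\ell-1$. Thus
\begin{equation}\label{eq:coeff}
(\id-I_{\ell-1})z_\ell=\sum_{\lambda\in\J\cap\I^\ell}c_\lambda\psi_\lambda
\end{equation}
for suitable $c_\lambda$. Applying $\id-\Pi_{\ell-1}$ gives $z_\ell-z_{\ell-1}=\sum_{\lambda\in\J\cap\I^\ell}c_\lambda\xi_\lambda$, and so $v=F\bc$. Since $\#\J=\dim U^L$, the $\xi_\lambda$ form a basis.

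\emph{Stability.} By \eqref{eq:bpx} and \eqref{eq:mass},
$\norm{\nabla v}^2\lesssim\sum_\ell4^\ell\norm{z_\ell-z_{\ell-1}}^2\lesssim|\bc|^2$.
Conversely, let $v=\sum_kv_k$ attain the minimum in \eqref{eq:bpx}. Then $z_\ell=\sum_{k\le\ell}v_k+\sum_{k>\ell}\Pi_\ell\cdots\Pi_{k-1}v_k$. The terms with $k<\ell$ drop out of \eqref{eq:coeff}, so
\[
|\bc|_{\I^\ell}\lesssim2^\ell\sum_{k\ge\ell}(3/2)^{k-\ell}\norm{v_k}=\sum_{k\ge\ell}(3/4)^{k-\ell}\,2^k\norm{v_k}.
\]
Young's convolution inequality yields $|\bc|^2\lesssim\norm{\nabla v}^2$. Hence $\norm{F\bc}_a\simeq|\bc|$, and (i) holds after multiplying all $\xi_\lambda$ by one constant.

\emph{Locality.} It suffices to prove (iii) for $v=\psi_\mu$ with $\mu\in S\cap\I^k$. By \eqref{eq:coeff}, the coefficients of $v$ vanish on the levels above $k$. For $\ell\le k$, a geometric sum shows that $z_\ell$ is supported within $\mathcal O(2^{-\ell})$ of $x_\mu$. The nonzero coefficients of level $\ell$ thus lie at bounded index distance from the pixel of that level on the path from $\mu$ to the root. This pixel belongs to $S$, so (iii) holds for $R$ large enough.
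\end{proof}

\section{Proof of convergence of the tree thresholding iteration}\label{app:conv}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\bc^*$ be supported in $S$ with $E(\bc^*)=E_S$, and put $d_j=|\bc_j-\bc^*|^2$. Consider step $j$ and let $\tilde\bw=\bc_j+\br_j$. The two inequalities in \eqref{eq:convex} give
\begin{align*}
E(\bc_{j+1})&\le E(\bc_j)-|\br_j|^2+|\bc_{j+1}-\tilde\bw|^2,\\
E_S&\ge E(\bc_j)-|\br_j|^2+|\bc^*-\tilde\bw|^2-(1-\gamma)d_j .
\end{align*}
Subtracting and expanding $|\bc^*-\tilde\bw|^2$ around $\bc_{j+1}$, we obtain
\[
E(\bc_{j+1})-E_S\le(1-\gamma)d_j-d_{j+1}+2(\tilde\bw-\bc_{j+1})\cdot(\bc^*-\bc_{j+1}).
\]
The first factor of the scalar product vanishes on $T_{j+1}$, and the second vanishes outside $S\cup T_{j+1}$. Only $S\setminus T_{j+1}$ contributes. We have $\tilde\bw=\br_j$ outside $W_j$ and $\tilde\bw=\bw_j$ on $W_j$. Lemmas~\ref{lem:mark} and~\ref{lem:prune}(i) therefore give
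\[
|\tilde\bw|^2_{S\setminus T_{j+1}}=|\br_j|^2_{S\setminus W_j}+|\bw_j|^2_{S\setminus T_{j+1}}\le2\tau_jn .
\]
Using $2\sqrt{2\tau_jn\,d_{j+1}}\le\frac\gamma2d_{j+1}+\frac4\gamma\tau_jn$, we arrive at
\begin{equation}\label{eq:onestep}
E(\bc_{j+1})-E_S+\Big(1-\frac\gamma2\Big)d_{j+1}\le(1-\gamma)d_j+\frac4\gamma\tau_jn .
\end{equation}

For $j<k$, the hypothesis and the inequalities $1-\gamma\le(1-\gamma/2)^2$ and $1-\gamma/2\ge1/2$ imply
\[
d_{j+1}\le\Big(1-\frac\gamma2\Big)d_j+\frac8\gamma\tau_jn+2\delta .
\]
Since $F\bc^*$ is an $a$-orthogonal projection of $u$, we have $d_0\le1/(\gamma\mathfrak c)\le C_0\tau_0n$. Moreover $(1-\gamma/2)C_0+8/\gamma=qC_0$. By induction,
\[
d_j\le C_0\tau_jn+4\delta/\gamma\qquad(0\le j\le k).
\]

For $k=0$, \eqref{eq:conv} follows from $E(0)\le1/\mathfrak c\le\tau_0n$ and $T_0=\emptyset$. Let $k\ge1$. Insert the bound for $d_{k-1}$ into \eqref{eq:onestep} and use $(1-\gamma)C_0+4/\gamma\le qC_0$. This gives the first inequality in \eqref{eq:conv}. The second follows from Lemma~\ref{lem:prune}(ii), since
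\[
\tau_k\#(T_k\setminus S)\le\tau_{k-1}\#(T_k\setminus S)\le|\bc_k|^2_{T_k\setminus S}\le d_k .
\]
Finally, $\delta=E_S$ always satisfies the hypothesis, and $\#W_k\le\#T_k+E(\bc_k)/\tau_k$ by Lemma~\ref{lem:mark} and \eqref{eq:est}. This proves \eqref{eq:always}.
\end{proof}

\section{Proofs of the CNN theorems}\label{app:cnn}
\subsection{Solver realization}
We first collect the operations available to an ideal CNN.

\emph{Local rules.} Fix an active set on level $\ell$. Convolutions with this mask can copy to each of its pixels the values of earlier images at bounded offsets on level $\ell$, at bounded offsets from its children, or at its parent. A skip connection stacks these values in separate channels. A bias produces the indicator of any active set. A transposed convolution of the all-ones image produces the indicators of the position $j$ of a pixel within its parent. Products are given by $4xy=(x+y)^2-(x-y)^2$. Thus any fixed polynomial of these quantities is evaluated by $\mathcal O(1)$ layers on the given set. We call this a local rule. Reading a dense image in this way activates no further pixels.

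\emph{Sets.} On each level, unmasked convolutions form neighbourhoods and sets of children, and skip connections form unions. Culling selects the pixels at which a local rule is positive, and it also computes $\max\{\cdot,0\}$.

\emph{Sweeps.} A sweep applies such operations level by level, either downward from the root or upward to the root. A sweep over a tree $T$ has size $\mathcal O(L)$ and $\mathcal O(1+\#T)$ active pixels in total. Scalars are stored at the root. An upward sweep computes a sum over $T$, and a downward sweep distributes a scalar over $T$.

\emph{Branching.} A comparison of scalars is decided by culling a copy of the root. The resulting indicator $\beta\in\{0,1\}$ is distributed over a tree. Culling by $\beta-\frac12$ and by $\frac12-\beta$ then routes the images on that tree to one of two destinations. The other destination receives empty images.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
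\emph{Encoder.} Biases create the all-ones image on every level. The indicator $\chi_\lambda$ of the interior pixels and the stencil $\Xi_\lambda$ are functions of finitely many values of this zero-padded image and of the position indicators. A function of finitely many binary variables is a polynomial, so both are local rules. The mean of $\kappa$ on a simplex is the average of its means on the $2^d$ subsimplices. With level-independent numbers $h_n$, the hat functions satisfy
\begin{equation}\label{eq:refine}
\psi_{(\ell,i)}=\chi_{(\ell,i)}\sum_{|n|_\infty\le1}h_n\,\psi_{(\ell+1,2i+n)} ,
\end{equation}
which yields $f(\psi_\lambda)$ on all levels. The entries of $\hat\bg_\lambda$ and $\bg_\lambda$ are fixed polynomials in nearby means, loads, indicators and stencils. Finally, \eqref{eq:H} is a local rule. One upward sweep over $\I$ therefore computes everything.

\emph{Estimate.} Write $T=T_k$, $\bc=\bc_k$ and $\br=\br_k$. Let $\overline T$ consist of the root and all children of pixels in $T^{+3R}$. This is a tree that contains $T^{+3R}$ and has $\mathcal O(1+\#T)$ elements. With $v^\ell$ as in Lemma~\ref{lem:tails},
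\begin{equation}\label{eq:down}
\bp_{\lambda_j}(v^{\ell+1})=P_j\bp_\lambda(v^\ell)+\bp_{\lambda_j}(v^{\ell+1}-v^\ell)-\bp_{\lambda_j}(0).
\end{equation}
The last two terms are a local rule in $\bc$ and $\Xi$ on level $\ell+1$. Starting from $v^0=0$, a downward sweep computes $\bp_\lambda(v^\ell)$ on $\overline T$.

Call a pixel \emph{direct} if it lies outside $T^{+2R}$ or on level $L$. An upward sweep over $\overline T$ computes $\hat r_\lambda=f(\psi_\lambda)-a(F\bc,\psi_\lambda)$. At direct pixels it uses \eqref{eq:local}, which is justified by Lemma~\ref{lem:tails}. At the other pixels it uses \eqref{eq:refine}. The pixels of $\I$ needed there have parents in $T^{+(2R+1)}\subset T^{+3R}$, so they lie in $\overline T$.

A second upward sweep computes $r_\lambda$ and $t_\lambda$ on $\overline T$. At direct pixels it uses Lemma~\ref{lem:tails}. At the other pixels it uses
\[
r_\lambda=\sum_{|n|_\infty\le R}\Xi_{\lambda,n}\hat r_{\lambda+n},\qquad t_\lambda=r_\lambda^2+\sum_jt_{\lambda_j},
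\]
and again all required pixels of $\I$ lie in $\overline T$. At the root we obtain $|\br|^2$. One more summation gives $E(\bc)-E(0)=-\sum_{\lambda\in T}c_\lambda(r_\lambda+f(\xi_\lambda))$.

\emph{Mark.} This is a downward sweep whose active set on each level consists of the children of the pixels just marked. At a visited pixel, \eqref{eq:down} gives $\bp_\lambda(v^\ell)$. The values $r_\lambda$ and $t_\lambda$ follow from Lemma~\ref{lem:tails} if the pixel is direct, and they are already stored otherwise. To avoid divisions, $s_\lambda$ is stored as a pair $(A,B)$ with $s_\lambda=A/B$ and $B>0$, starting with $(1,\tau_k)$. We cull by $At_\lambda-B$ and pass $(At_\lambda-B,Bt_\lambda)$ to the children. A kept pixel has $At_\lambda\ge B>0$, so $t_\lambda>0$ and the new denominator is positive. At most $1+2^d\#W_k$ pixels are visited.

\emph{Update and Prune.} The residual is now known on $W_k$, so $\bw_k$ is a local rule. An upward sweep over $W_k$ computes $\pi_\lambda$ and the good pixels. A downward sweep keeps those whose ancestors are all good.

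The freedom in a run affects only comparisons of equal numbers, which the algorithm may decide either way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Taylor's theorem,
\[
\frac{\sigma(x_0+hx)-2\sigma(x_0)+\sigma(x_0-hx)}{h^2\sigma''(x_0)}\longrightarrow x^2\qquad(h\to0)
\]
uniformly on bounded sets. The quotient is an activation layer between two convolutions of width one. Let $\Psi_h$ be obtained by substituting it for every square in $\Phi$.

Suppose that no $\Psi_h$ has the stated property. Choose $h_i\to0$ and inputs $\bx_i\in\mathcal X$ at which the property fails for $\Psi_{h_i}$. After passing to a subsequence, $\bx_i\to\bx'\in\mathcal X$. We may also assume that the active sets of all layers do not depend on $i$, since there are finitely many possibilities. By induction over the layers, all channel values converge, and their limits satisfy the equations of $\Phi$ on these active sets. In a culling layer, the limit of the first channel is nonnegative at kept pixels and nonpositive at dropped pixels. The limit is therefore a run of $\Phi$ on $\bx'$. For large $i$, this run shows that the property holds at $\bx_i$, a contradiction.
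\end{proof}

We will use that the restriction of $a$ to $U^L$, the solution $u_L$ and the numbers $\alpha_N$ depend continuously on $\bx\in\mathcal X$, and hence uniformly continuously. This is uniform in $N$, because there are only finitely many trees.

\subsection{Prescribed budget}
\begin{proof}[Proof of Theorem~\ref{thm:budget}]
A tree with at most $N$ pixels lies on the levels below $N$. If $N<L$, the encoder first restricts the means and loads to level $N$, and we argue with that level in place of $L$. We may thus assume $L\le N$. Put
\[
n=(2R+1)^dN,\qquad\tau_0=\frac1{\mathfrak cn},\qquad m=\lceil(2C_0+3)n\rceil .
\]
Let $k_*$ be the least $k$ with $C_0\tau_kn=C_0q^k/\mathfrak c\le\eps^2/2$. Then $k_*+1\lesssim\log\eps^{-1}$. We run Algorithm~\ref{alg} with two stopping rules in step $k$.
\begin{enumerate}[label=(S\arabic*)]
\item After Estimate, stop if $k=k_*$ or $C_0\tau_kn\le\frac\theta2|\br_k|^2$.
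\item After Prune, stop if $\#T_{k+1}>m+\frac12$. In this case, let $Y$ consist of the first $m$ pixels of $T_{k+1}$ in depth-first preorder, and form $\bc^+=\bc_k+\br_k\one_Y$.
\end{enumerate}
The result $\hat\bc$ is a vector with the smallest value of $E$ among $\bc_0,\dots,\bc_k$ and, in case (S2), $\bc^+$.

\emph{Error.} Let $S=S_N$ be the tree from \eqref{eq:competitor}. We claim that
\begin{equation}\label{eq:ideal}
E(\hat\bc)\le(1+\theta)E_S+\eps^2/2\le(1+\theta)\alpha_N^2+\eps^2/2 .
\end{equation}
This is clear if $E(\bc_j)<E_S$ for some $j\le k$. Otherwise Theorem~\ref{thm:conv} applies with $\delta=0$ and gives
\[
E(\bc_k)\le E_S+C_0\tau_kn,\qquad\#T_k\le(C_0+1)n .
\]
If $k=k_*$, then \eqref{eq:ideal} follows. If the second condition in (S1) caused the stop, then \eqref{eq:est} gives $E(\bc_k)\le E_S+\frac\theta2E(\bc_k)$, and so $E(\bc_k)\le(1+\theta)E_S$.

In case (S2), note that $\bw_k=\br_k$ on $Y\setminus T_k$. Lemma~\ref{lem:prune}(iii) with the tree $T_k$, together with $L+1\le2n$, gives
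\[
|\br_k|_Y^2\ge\tau_k(m-\#T_k-L-1)\ge C_0\tau_kn .
\]
By \eqref{eq:convex}, $E(\bc^+)\le E(\bc_k)-|\br_k|_Y^2\le E_S$. This proves \eqref{eq:ideal}.

\emph{Sparsity.} By (S2), $\#T_j\le m$ for all $j\le k$. Hence $\hat\bc$ is supported in a tree with at most $2m$ pixels. By Lemma~\ref{lem:basis}(ii), $F\hat\bc$ is a combination of the hat functions in the $R$-neighbourhood of that tree, which has $\mathcal O(N)$ pixels.

Let $\theta>0$, and let $k'$ be the last step in which Mark is executed, if there is one. Since (S1) did not stop that step,
\[
E_{T_{k'}}\le E(\bc_{k'})\le|\br_{k'}|^2/\gamma\le2C_0\tau_{k'}n/(\gamma\theta).
\]
Apply \eqref{eq:always} to the tree $T_{k'}$, with $m$ in place of $n$. This yields
\begin{equation}\label{eq:W}
\#W_j\lesssim N+q^{k'-j}N/\theta\quad(j\le k'),\qquad\sum_{j\le k'}\#W_j\lesssim N\log\eps^{-1}+N/\theta .
\end{equation}

\emph{Network.} Concatenate the encoder and the steps $0,\dots,k_*$ from Lemma~\ref{lem:step}. The stopping tests compare scalars at the root. The best vector so far is updated by branching on $E(\cdot)-E(0)$. For $\bc^+$ this takes one more Estimate, on the tree $T_k\cup Y$.

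To find $Y$, an upward sweep computes $\#(T_{k+1}\cap\D(\lambda))$. A downward sweep computes the preorder numbers: the number of a child is that of its parent, plus one, plus the sizes of the subtrees of its earlier siblings. Culling keeps the numbers below $m+\frac12$.

On stopping, a step routes $\hat\bc$ to a final skip connection on each level. It hands empty images, including an empty root, to the next step. All active sets of a step derive from the images it receives, so the later steps have no active pixels. A last local rule converts $\hat\bc$ to hat function coefficients.

Each step consists of $\mathcal O(1)$ sweeps, so this ideal network has size $\mathcal O(L\log\eps^{-1})$. Step $j$ has $\mathcal O(m+\#W_j)$ active pixels if it executes Mark, and $\mathcal O(m)$ otherwise. With \eqref{eq:W}, all stated pixel bounds hold for every run on every input in $\mathcal X$.

Now apply Lemma~\ref{lem:transfer}. The size and the pixel bounds are preserved up to a constant factor. The outputs of all runs are uniformly bounded, by \eqref{eq:ideal} and Lemma~\ref{lem:basis}. For small $\eta$, uniform continuity and \eqref{eq:ideal} therefore give
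\[
\norm{u_L-\fem(\Psi(\bx))}_a^2\le(1+\theta)\alpha_N^2+\eps^2\qquad(\bx\in\mathcal X).
\]
Adding $\norm{u-u_L}_a^2$ and using \eqref{eq:pyth} completes the proof.
\end{proof}

\subsection{Prescribed tolerance}
\begin{proof}[Proof of Theorem~\ref{thm:tol}]
Run Algorithm~\ref{alg} with $\tau_0=1/\mathfrak c$. After Estimate, stop and return $\bc_k$ if $|\br_k|^2\le\gamma\eps^2/4$. In that case $E(\bc_k)\le\eps^2/4$ by \eqref{eq:est}. Put $C_1=8C_0(2R+1)^d/\gamma$, and let $k_*$ be the least $k$ with $1/\tau_k>C_1N_*/\eps^2$. As in the previous proof, the steps $0,\dots,k_*$ form an ideal CNN of size $\mathcal O(L\log(N_*/\eps))$.

Apply Lemma~\ref{lem:transfer}, and write $\alpha'_N$ for the best errors at the nearby input $\bx'$. Choose $\eta$ so small that
\[
\alpha_N'\le\alpha_N+\min\{c\eps,\sqrt{\tau_{k_*}}\}\quad\text{for all }N,
\]
and that an error of at most $\eps/2$ for the run on $\bx'$ implies an error of at most $\eps$ for $\Psi(\bx)$. It remains to analyze that run.

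Let $N=N(c\eps)\le N_*$ be defined by the input $\bx$. Then $\alpha'_N\le2c\eps$, and hence $5(\alpha'_N)^2/\gamma\le\gamma\eps^2/8$. If step $k$ is reached and does not stop, then \eqref{eq:est}, \eqref{eq:competitor} and \eqref{eq:always} give
\[
\gamma\eps^2/4\le|\br_k|^2\le E(\bc_k)\le\gamma\eps^2/8+C_0(2R+1)^dN\tau_k,
\]
so that
\begin{equation}\label{eq:tau}
1/\tau_k\le C_1N(c\eps)/\eps^2 .
\end{equation}
The run therefore stops at the latest in step $k_*$, which proves (i).

For every $N'\ge1$, \eqref{eq:competitor}, \eqref{eq:always} and the choice of $\eta$ yield
\begin{equation}\label{eq:Wtol}
\#W_k\lesssim N'+(\alpha'_{N'})^2/\tau_k\lesssim N'+\alpha_{N'}^2/\tau_k .
\end{equation}
With $N'=N(c\eps)$ and \eqref{eq:tau}, this gives $\#W_k\lesssim N(c\eps)$ in all steps that do not stop. The stopping step and the output are covered as well, since $T_{k+1}\subset W_k$. This proves (ii).

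For (iii), constants may also depend on $s$. Since $b^2/\tau_k\ge\mathfrak c$, the choice $N'=\lceil(b^2/\tau_k)^{1/(2s+1)}\rceil$ in \eqref{eq:Wtol} gives
\[
1+\#W_k\lesssim(b^2/\tau_k)^{1/(2s+1)} .
\]
These bounds grow geometrically in $k$, so their sum is at most a constant times the last one. By \eqref{eq:tau} and $N(c\eps)\lesssim(b/\eps)^{1/s}$, every step that does not stop has $b^2/\tau_k\lesssim(b/\eps)^{2+1/s}$. The total is therefore at most $C_s(b/\eps)^{1/s}$.
\end{proof}

\end{document}
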